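# Sharp Bounds on Near Neighbor Moments for Densities with Gaussian Tails

Claude

*Autonomous unpublished manuscript*

Preprint, January 2027

**Abstract**

For $M$ standard Gaussian points in $\mathbb R^n$ and $\alpha>n$, Liitiäinen showed that the $\alpha$-th moment of the $k$-th nearest neighbor distance has order $M^{-1}\log^{n-1-\alpha/2}M$, and asked for an extension to general densities. For $n\ge2$ we determine how much of this survives when $\log p$ is only assumed to be locally bounded and asymptotic to $-\|x\|^2/2$. The exponent of the logarithm, defined as an upper limit, can then be any number in $[-\alpha/2,\alpha/2]$ and no other. The range is the same if the level sets of $p$ are connected. Its left endpoint becomes $\frac{n-1}{\alpha-1}-\frac\alpha2$ for star-shaped level sets, and the Gaussian value for convex ones. These statements follow from bounds that are sharp up to constants in terms of the size of $\log p(x)+\|x\|^2/2$. The lower bounds hold on average over the sample size, and we show that they can fail at individual sample sizes.

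**keywords:** nearest neighbor; moments; Gaussian tails; lower bounds; unimodality

## 1 Introduction

Let $d_{1,k}$ be the distance from the first of $M$ independent points with density $p$ on $\mathbb R^n$ to its $k$-th nearest neighbor, and write

$$D_M=E[d_{1,k}^\alpha].$$

For a light-tailed density and $\alpha<n$, this moment is determined by the bulk of the sample and has order $M^{-\alpha/n}$. Liitiäinen [5] found that for the standard Gaussian density and $\alpha>n$ the outermost points take over, and

$$D_M\asymp M^{-1}\log^{n-1-\alpha/2}M. \tag{1}$$

The extension to general densities was left open in [5].

We ask how far the order (1) can be lowered or raised by a density whose tails remain Gaussian in every direction. Suppose that $n\ge2$ and

$$\log p(x)=-\tfrac12\|x\|^2+O\big(H(\tfrac12\|x\|^2)\big),$$

where $H\ge1$ is nondecreasing and $H(t)/t$ decreases to zero. We prove that, on average over $M$, the order (1) can be lowered by at most the factor $H(\log M)^{n-1}$. A density with tree-shaped level sets achieves this reduction at all large $M$.

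The best reduction depends on the shape of the level sets. If $p$ is nonincreasing along rays from the origin, the exponent $n-1$ is replaced by

$$\frac{(n-1)(\alpha-2)}{\alpha-1}.$$

If the level sets are convex, no reduction is possible on average. In the other direction, the order can be raised by at most the factor $H(\log M)^{\alpha-n+1}$, and this is attained along a subsequence. In particular, (1) holds for all such densities exactly when $H$ is bounded.

## 2 Definitions

Unless stated otherwise, $n\ge2$, $k\ge1$ and $\alpha>n$ are fixed. The points $X_1,X_2,\dots$ are independent with law $\mu(dx)=p(x)\,dx$, and $M>k$. Balls $B(x,r)$ are closed and Euclidean, and $\lambda$ is Lebesgue measure. We put

$$u(x)=\tfrac12\|x\|^2,\qquad \omega_x(r)=\mu(B(x,r)),\qquad G(t)=t^{n-1-\alpha/2}.$$

A *tolerance* is a nondecreasing function $H:[0,\infty)\to[1,\infty)$ such that $H(t)/t$ is nonincreasing and tends to $0$. Thus

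$$H(t)\le H(s)\le (s/t)H(t)\qquad(0<t\le s). \tag{2}$$

The class $\mathcal P(H)$ consists of the positive densities for which

$$\sup_x\frac{|\log p(x)+u(x)|}{H(u(x))}<\infty.$$

We say that $p$ has *Gaussian tails* if $\log p$ is locally bounded and $\log p(x)/u(x)\to-1$ as $\|x\|\to\infty$.

The moments are compared with (1) through

$$Q_M=\frac{MD_M}{G(\log M)},\qquad \overline Q(t)=\frac1{tG(t)}\sum_{e^t<M\le e^{2t}}D_M.$$

Up to bounded factors, $\overline Q(t)$ is the average of $Q_M$ over $e^t<M\le e^{2t}$ with weights proportional to $1/M$.

The *level sets* of $p$ are the sets $\{p\ge a\}$ with $a>0$. Star-shaped always means star-shaped about the origin. With $\beta=(\alpha-2)/(\alpha-1)$, we attach an exponent $\kappa$ to each type of level set:

| level sets | $\kappa$ |
|---|---|
| arbitrary | $n-1$ |
| connected | $n-1$ |
| star-shaped | $\beta(n-1)$ |
| convex | $0$ |

The positive constants $c,C$ may change from line to line. They may depend on $n,k,\alpha,H$ and $p$, but not on $M$, $t$, $x$ or a running index. We write $C(n,\alpha)$ for a constant that depends only on $n$ and $\alpha$, and $a\asymp b$ for $cb\le a\le Cb$.

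## 3 Main Results and Previous Work

For $0<\alpha<n$, Penrose and Yukich [6, Theorem 2.3] proved that $M^{\alpha/n}D_M$ converges to an explicit multiple of $\int p^{1-\alpha/n}$. They require this integral to be finite and $p$ to have a moment of order greater than $\alpha n/(n-\alpha)$. Every density with Gaussian tails qualifies, so the phenomena studied here do not occur for $\alpha<n$.

For larger $\alpha$, the limit theorems in [3, 6] concern densities that are bounded away from zero on a bounded support. The closest earlier result to ours is the following.

**Theorem 1** (Liitiäinen [5]). *If $p$ is the standard Gaussian density and $\alpha>n$, then $Q_M$ converges to an explicit positive constant.*

For the related optimal matching problem, Caglioti, Goldman, Pieroni and Trevisan [2] obtained rates for all exponents for a class of radially symmetric, rapidly decaying laws that includes the Gaussian. We know of no earlier work that determines the extreme rates over a class such as $\mathcal P(H)$.

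Our main theorem gives the largest possible improvement on (1).

**Theorem 2.** *Let $n\ge2$ and $\alpha>n$, and let $H$ be a tolerance. Fix one of the four types of level set, with its exponent $\kappa$.*

*(a) Every $p\in\mathcal P(H)$ with level sets of this type satisfies*

$$\overline Q(t)\ge cH(t)^{-\kappa}$$

*for all large $t$. In particular, $Q_M\ge cH(\log M)^{-\kappa}$ for infinitely many $M$.*

*(b) There is a density $p\in\mathcal P(H)$ with level sets of this type such that, for every fixed $k$ and all large $M$,*

$$Q_M\le CH(\log M)^{-\kappa}.$$

In the opposite direction, the type of the level sets makes no difference.

**Theorem 3.** *Let $n\ge2$ and $\alpha>n$, and let $H$ be a tolerance.*

*(a) Every $p\in\mathcal P(H)$ satisfies, for all large $M$ and $t$,*

$$Q_M\le CH(\log M)^{\alpha-n+1},\qquad \overline Q(t)\le CH(t)^{\alpha-n}.$$

*(b) There is a density $p\in\mathcal P(H)$, whose level sets are balls centered at the origin, such that*

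- *$Q_M\ge cH(\log M)^{\alpha-n+1}$ for infinitely many $M$;*
- *$\overline Q(t)\ge cH(t)^{\alpha-n}$ for all large $t$;*
- *$Q_M\le Ce^{-cH(\log M)}$ for infinitely many $M$.*

When $H$ is unbounded, the last item shows that Theorem 2(a) cannot be strengthened to a bound on every $Q_M$.

The two theorems determine the possible values of

$$\theta(p)=\limsup_{M\to\infty}\frac{\log(MD_M)}{\log\log M}.$$

**Theorem 4.** *Let $n\ge2$ and $\alpha>n$. As $p$ ranges over the densities with Gaussian tails and level sets of a given type, the set of values of $\theta(p)$ is exactly*

$$\big[\,n-1-\kappa-\tfrac\alpha2,\ \tfrac\alpha2\,\big].$$

For example, if $n=3$ and $\alpha=4$, the Gaussian density has $\theta=0$. The possible values form the interval $[-2,2]$ for connected level sets, $[-4/3,2]$ for star-shaped ones, and $[0,2]$ for convex ones.

No assumption is made on derivatives of $p$, and the densities we construct are step functions. Our results therefore leave room for extensions of Theorem 1 under assumptions on $\nabla\log p$. We do not determine the optimal constants.

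## 4 Outline of the Proof

This section is informal and is not used in the proofs.

Regard $t=\log M$ as time. The sample occupies a growing region. Where the boundary of this region advances by $\rho$ per unit time, the boundary points are about $\rho$ apart, and each contributes about $\rho^\alpha$ to $MD_M$. Take $t^{-1/2}$ as the unit of length. The Gaussian boundary then has area of order $t^{n-1}$ and speed of order one, which explains (1).

In $\mathcal P(H)$, the boundary may deviate from the Gaussian one by about $h=H(t)$. It can advance along thin needles placed $h$ apart, at a cost of order one per needle, and fill the gaps afterwards by a tree of slower and slower branches. Because $\alpha>n$, the branches can finish within time $O(h)$ at no greater cost than the needles. This saves the factor $h^{n-1}$.

If the level sets are star-shaped, a branch that moves sideways must carry with it a radial fin of height $h$. A fin that crosses a gap $\ell$ in time $h$ costs about $h(\ell/h)^{\alpha-1}$. This matches the cost of a needle when $\ell=h^\beta$, and the saving is $h^{\beta(n-1)}$.

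Section 5 bounds the moments of a density described by growing sets. Section 6 proves the lower bounds, and Section 7 constructs the matching densities. Section 8 treats the upper bounds.

Several tools come from earlier work. We follow [3, 5] in working with $\omega_x(r)$, and [5] in dividing the tail into shells. For $k=1$, a sum of the $D_M$ is an expected weight of the on-line nearest neighbor graph, studied for uniform points in [8]. The bound $1/M$ on the probability of a record is classical, and the covering argument in Lemma 10 is standard in nonparametric regression [4]. Filling a region by a tree on dyadic scales is familiar from branched transport [1].

## 5 Auxiliary Results

Given $X_1=x$, the event $d_{1,k}>r$ says that a binomial variable with parameters $M-1$ and $\omega_x(r)$ is less than $k$. The first two lemmas follow from this.

**Lemma 1.** *If $p\in\mathcal P(H)$, then*

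$$D_M\le C\int\!\!\int_0^{\|x\|+1}r^{\alpha-1}e^{-M\omega_x(r)/4}\,dr\,\mu(dx)+Ce^{-cM}.$$

*Proof.* If $N$ is the binomial variable above, then

$$P(N<k)\le2^kE[2^{-N}]=2^k(1-\omega_x(r)/2)^{M-1}\le2^ke^{-M\omega_x(r)/4}.$$

For $r=\|x\|+s$ with $s\ge1$, we instead use $B(0,s)\subset B(x,r)$ to get

$$P(N<k)\le M^{k-1}P(\|X_1\|>s)^{M-k}\le Ce^{-cM}P(\|X_1\|>s).$$

Integrate these bounds against $\alpha r^{\alpha-1}dr\,\mu(dx)$, noting that $\mu$ has all moments. □

For the lower bounds we use the function

$$S_t(x)=\sum_{e^t<M\le e^{2t}}E[d_{1,k}^\alpha\mid X_1=x],$$

where the term with index $M$ refers to a sample of size $M$. Thus $\int S_t\,d\mu=t^{n-\alpha/2}\,\overline Q(t)$.

**Lemma 2.** *If $\omega_x(r)\le w\le1/2$ and $M\le1/w$, then $E[d_{1,k}^\alpha\mid X_1=x]\ge r^\alpha/4$. If $t$ is large, $\omega_x(r)\le w$ and $e^{-2t}\le w\le e^{-t}/4$, then $S_t(x)\ge r^\alpha/(8w)$.*

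*Proof.* The ball contains no other sample point with probability at least $(1-w)^{1/w}\ge1/4$. For the second claim, the interval $(e^t,1/w]$ contains at least $1/(2w)$ integers. □

**Lemma 3.** *Let $\Phi(t)=t^aH(t)^b$ with $a,b\in\mathbb R$, and let $\varepsilon>0$. If the numbers $\tau_i\ge1$ are at mutual distances at least $1$, then for $t\ge1$,*

$$\sum_i\Phi(\tau_i)e^{-\varepsilon|\tau_i-t|}\le C\Phi(t),$$

*where $C$ depends only on $a$, $b$ and $\varepsilon$.*

*Proof.* By (2), $\Phi(s)\le(1+|s-t|)^{|a|+|b|}\Phi(t)$ for $s,t\ge1$. □

All our examples have the following form. Let $K_0\subset K_1\subset\cdots$ be compact sets with union $\mathbb R^n$, and put $\Delta_0=K_0$ and $\Delta_m=K_m\setminus K_{m-1}$. For levels $\sigma_0<\sigma_1<\cdots$ and a normalizing constant $Z$, let

$$p=Z^{-1}e^{-\sigma_m}\quad\text{on }\Delta_m. \tag{3}$$

Every nonempty level set of $p$ is one of the $K_m$.

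**Lemma 4.** *Suppose that the density (3) belongs to $\mathcal P(H)$. Let $\rho_m,v_m>0$, put $\tau_m=\sigma_m-\log v_m$, and assume:*

*(i) for $m\ge1$, every point of $\Delta_m$ is within distance $C\rho_m$ of $K_{m-1}$;*

*(ii) $\lambda(K_m\cap B(x,r))\ge cv_m(r/\rho_m)^n$ for $m\ge0$, $x\in\Delta_m$ and $0<r\le\rho_m$;*

*(iii) $\tau_m-\tau_{m-1}\ge1+2\alpha|\log(\rho_m/\rho_{m-1})|$ for $m\ge1$.*

*Then, with $W_m=\rho_m^\alpha\lambda(\Delta_m)/v_m$,*

$$MD_M\le C\sum_mW_me^{-c|\tau_m-\log M|}+Ce^{-cM}.$$

*Proof.* Put $w_m=e^{-\tau_m}$. By (ii),

$$\omega_x(r)\ge cw_m\min(1,r/\rho_m)^n\qquad(x\in\Delta_m,\ r>0). \tag{4}$$

We claim that

$$\omega_x(s\rho_m)\ge c\min\{1,\ w_m\max(s^n,s^{2\alpha})\}\qquad(x\in\Delta_m,\ s>0). \tag{5}$$

Let $s\ge1$. By (iii), $\rho_j\le\rho_me^{(\tau_m-\tau_j)/(2\alpha)}$ for $j\le m$. Starting at $x$, use (i) repeatedly to jump from a point of some $\Delta_j$ to a point of $K_{j-1}$. Stop at the first point $y\in\Delta_l$ for which $\tau_m-\tau_l\ge2\alpha\log s$ or $l=0$.

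The jumps start from distinct indices $j$ with $\tau_m-\tau_j<2\alpha\log s$. Since the $\tau_j$ are at least $1$ apart, summing a geometric series gives $\|y-x\|\le C_1s\rho_m$.

Define $q$ by $e^{\tau_m-\tau_l}=(qs)^{2\alpha}$, so that $\rho_l\le qs\rho_m$. If $q\ge1$, then (4) gives

$$\omega_y(s\rho_m)\ge cw_m(qs)^{2\alpha}q^{-n}\ge cw_ms^{2\alpha}.$$

If $q<1$, then $l=0$, and (4) gives $\omega_y(s\rho_m)\ge cw_0$, which is a positive constant. In both cases

$$\omega_x((C_1+1)s\rho_m)\ge c\min\{1,w_ms^{2\alpha}\}.$$

This proves (5) for $s\ge C_1+1$. For smaller $s$, it follows from (4).

Now insert (5) into Lemma 1. The alternative $1$ in the minimum contributes an exponentially small term. With $y_m=Mw_m$, the other alternative gives an inner integral of at most

$$\rho_m^\alpha\int_0^\infty s^{\alpha-1}e^{-cy_m\max(s^n,s^{2\alpha})}\,ds\le C\rho_m^\alpha\min(y_m^{-\alpha/n},y_m^{-1/2}).$$

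Since $M\mu(\Delta_m)=Z^{-1}y_m\lambda(\Delta_m)/v_m$, the resulting contribution of $\Delta_m$ to $MD_M$ is at most $CW_m\min(y_m^{1-\alpha/n},y_m^{1/2})$. The lemma follows because $\alpha>n$. □

## 6 Lower Bounds

In this section $p\in\mathcal P(H)$, $t$ is large, and $h=H(t)$. Recall that $h/t\to0$.

We start with arbitrary level sets. The distance from a fixed point to the sample decreases only at record times. There are few records, so some of the decrements must be large.

**Lemma 5.** *Every $p\in\mathcal P(H)$ satisfies $\overline Q(t)\ge ch^{-(n-1)}$.*

*Proof.* Put $L=h/\sqrt t$. Choose at least $c(t/h)^n$ disjoint balls $B(z,2L)$ with $1.4t\le u(z)\le1.6t$, and fix one of them. On this ball $\log p=-u(z)+O(h)$. Hence both $\log\omega_z(L)$ and $\log\omega_z(2L)$ equal $-u(z)+n\log L+O(h)$. The integers

$$M_1=\Big\lfloor\frac1{4\omega_z(2L)}\Big\rfloor,\qquad M_2=\Big\lceil\frac2{\omega_z(L)}\Big\rceil$$

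therefore satisfy $e^t\le M_1<M_2\le e^{2t}$ and $\log(M_2/M_1)\le Ch$.

Let $f(x)=\max(2L-\|x-z\|,0)$, and define

$$Z_M=\max_{i\le M}f(X_i),\qquad Y_{M,z}=Z_M-Z_{M-1}.$$

We have $E[Z_{M_1}]\le2LM_1\omega_z(2L)\le L/2$ and $E[Z_{M_2}]\ge(1-e^{-2})L$. Consequently,

$$\sum_{M_1<M\le M_2}E[Y_{M,z}]\ge L/3.$$

By exchangeability, $P(Y_{M,z}>0)\le1/M$, so these probabilities sum to at most $Ch$ over the same range. Hölder's inequality, applied jointly to the sum and the expectation, yields

$$\sum_{M_1<M\le M_2}E[Y_{M,z}^\alpha]\ge cL^\alpha h^{1-\alpha}=ch\,t^{-\alpha/2}. \tag{6}$$

If $Y_{M,z}>0$, then $X_M\in B(z,2L)$. For a given $M$, this happens for at most one $z$. In that case

$$Y_{M,z}\le f(X_M)-f(X_i)\le\|X_M-X_i\|\qquad\text{for all }i<M.$$

So $\sum_zY_{M,z}^\alpha\le\min_{i<M}\|X_M-X_i\|^\alpha$, whose expectation is at most $D_M$. Summing (6) over the balls gives

$$\sum_{e^t<M\le e^{2t}}D_M\ge c(t/h)^nh\,t^{-\alpha/2}=c\,tG(t)h^{1-n}.\qquad\square$$

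**Lemma 6.** *If the level sets of $p$ are star-shaped, then $\overline Q(t)\ge ch^{-\beta(n-1)}$.*

*Proof.* Write $x=\sqrt{2u}\,\xi$ with $\|\xi\|=1$, so that $dx=(2u)^{n/2-1}du\,d\xi$. Put $b=h^\beta$. Choose at least $c(t/b)^{n-1}$ disjoint caps of angular radius $b/t$ on the unit sphere. It suffices to show that the cone over each cap contributes at least $ct^{1-\alpha/2}$ to $\int S_t\,d\mu$.

Fix a cap, and let $a(\xi)$ be $t$ times the angle between $\xi$ and its center. For $0<a\le b$, define

$$F(a,u)=-\log\int_{a(\xi)\le a}p(\sqrt{2u}\,\xi)\,d\xi.$$

As a function of $a$, this is continuous and strictly decreasing, and it tends to infinity as $a\to0$. It is nondecreasing in $u$, because $p$ is nonincreasing along rays. Moreover,

$$F(a,u)=u+(n-1)\log(t/b)+O(h)\qquad(b/2\le a\le b,\ t\le u\le2t). \tag{7}$$

*1. Selection of radii.* The function $g(a,u)=F(a,u)-F(a,u-1)$ is nonnegative. For $b/2\le a\le b$, (7) gives

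$$\int_{1.4t}^{1.6t}g(a,u)\,du\le F(a,1.6t)-F(a,1.4t-1)\le0.4t.$$

Thus the mean of $g$ on $[b/2,b]\times[1.4t,1.6t]$ is at most $2$. By two applications of Markov's inequality, there is a set of $u\in[1.4t,1.6t]$ of measure at least $t/10$ for which

$$T=\{a\in[b/2,b]:g(a,u)\le8\}$$

has measure at least $b/4$. Fix such a $u$.

For integers $i$, let $T_i=\{a\in T:i\le F(a,u)<i+1\}$, and let $\ell_i$ be its measure. By (7), at most $Ch$ of these sets are nonempty. Keep only the indices with $\ell_i\ge t^{-2}$. They still satisfy $\sum_i\ell_i\ge b/8$.

Put $s_i=\min(\ell_i,1)$. Either some $s_i$ equals $1$, or $s_i=\ell_i$ for all $i$ and Jensen's inequality applies. Since $b^{\alpha-1}=h^{\alpha-2}$, we obtain

$$\sum_is_i^{\alpha-1}\ge\min\{1,\ (b/8)^{\alpha-1}(Ch)^{2-\alpha}\}\ge c. \tag{8}$$

*2. The contribution of one index.* Choose $a'<a''$ in $T_i$ with $a''-a'\ge\ell_i/2$. Let $E_i$ be the set of $\xi$ in the cap with

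$$i+1\le F(a(\xi),u)<i+2.$$

These sets are disjoint. Since $F(a',u)<i+1$, we have $a(\xi)\le a'$ on $E_i$, and

$$\int_{E_i}p(\sqrt{2u}\,\xi)\,d\xi=e^{-i-1}-e^{-i-2}. \tag{9}$$

Take $x=\sqrt{2u}\,\xi$ with $\xi\in E_i$, and let $r=s_i/(4\sqrt t)$. Every $y\in B(x,r)$ satisfies $|u(y)-u|\le s_i$ and makes an angle of at most $s_i/(2t)$ with $x$. In particular, $a(y/\|y\|)\le a''$. Monotonicity along rays and $g(a'',u)\le8$ give

$$\omega_x(r)\le Cs_it^{n/2-1}e^{-F(a'',u-1)}\le Cs_it^{n/2-1}e^{-i}=:w.$$

By (7) and $s_i\ge t^{-2}$, we have $\log w=-u+O(h+\log t)$, so Lemma 2 applies. Together with (9), it shows that

$$\int_{E_i}S_t(\sqrt{2u}\,\xi)\,p(\sqrt{2u}\,\xi)\,(2u)^{n/2-1}d\xi\ge cr^\alpha/s_i\ge ct^{-\alpha/2}s_i^{\alpha-1}.$$

Sum over $i$ using (8), and then integrate over the selected values of $u$. The cone contributes at least $ct^{1-\alpha/2}$, as required. □

**Lemma 7.** *If the level sets of $p$ are convex, then $\overline Q(t)\ge c$.*

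*Proof.* The set $K_i=\{p\ge e^{-i}\}$ lies between two centered balls of radii $(1\pm o(1))\sqrt{2i}$. Let $\delta=\varepsilon/\sqrt t$ with $0<\varepsilon<1$. For integers $i\in[1.4t,1.6t]$, put

$$E_i=K_{i+1}\setminus(K_i+B(0,\delta)).$$

By Steiner's formula and the monotonicity of intrinsic volumes [7], the quantity $\lambda(K+B(0,\delta))-\lambda(K)$ is monotone in the bounded convex set $K$. Since $K_i\subset B(0,2\sqrt t)$, this quantity is at most $C\varepsilon t^{n/2-1}$ for $K=K_i$. Telescoping gives

$$\sum_i\lambda(E_i)\ge ct^{n/2}-C\varepsilon t^{n/2},$$

with constants independent of $\varepsilon$. Fix $\varepsilon$ so small that the right side is at least $ct^{n/2}/2$.

For $x\in E_i$ we have $p(x)\ge e^{-i-1}$ and $\omega_x(\delta)\le C\delta^ne^{-i}$. Lemma 2 gives $S_t(x)p(x)\ge c\delta^{\alpha-n}$. The $E_i$ are disjoint, so $\int S_t\,d\mu\ge ct^{n-\alpha/2}$. □

## 7 Branching Densities

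We construct the connected and star-shaped examples together, in the form (3). Start with $\sigma_0=U_0$ and $K_0=B(0,\sqrt{2U_0})$. The sets grow in *rounds*. Each round is divided into *stages*, and each stage into *steps*. Every step increases $m$ by one.

The construction involves a constant $\Lambda\ge1$, which will be chosen in Lemma 8 and depends only on $n$ and $\alpha$.

*The schedule.* Suppose that a round starts at level $U$ and that the current set contains $B(0,R)$, where $R=\sqrt{2U}$. Put $h=H(U)$ and

$$(\ell,\gamma)=\begin{cases}\big(h/R,\ (\alpha-n)/\alpha\big)&\text{in the connected case,}\\ \big(h^\beta/R,\ (\alpha-n)/(\alpha-1)\big)&\text{in the star-shaped case.}\end{cases}$$

In both cases $0<\gamma<1$. Let $J\ge1$ be the least integer with $h2^{-\gamma J}\le1$. Then $h2^{-\gamma J}\ge1/2$ and $2^J\le2h^{1/\gamma}$.

The round has stages $j=0,\dots,J$, and stage $j$ has $q_j=\lceil h2^{-\gamma j}\rceil$ steps. The level $\sigma_m$ increases by $\Lambda h$ at the first step of stage $0$ and at the first step of stage $1$. It increases by $\Lambda$ at every other step. The level $U'$ at the end of the round therefore satisfies

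$$\Lambda h\le U'-U\le C(n,\alpha)\Lambda h.$$

Once $\Lambda$ is chosen, we take $U_0\ge1$ so large that $U'\le2U$ and $\ell\le R/100$ in every round. With $R'=\sqrt{2U'}$, we then have $R'-R\asymp h/R$.

Define the lengths

$$\ell_j=2^{-j}\ell,\qquad \eta=\ell_J,\qquad r_0=\frac1R,\qquad r_j=\frac{\ell_j}{h2^{-\gamma j}}\quad(1\le j\le J).$$

They satisfy $\eta\le r_J\le\dots\le r_0$. For $j\ge1$, substitution gives

$$(Rr_j)^\alpha=2^{-jn}\ \ \text{(connected)},\qquad (Rr_j)^{\alpha-1}=h^{-1}2^{-j(n-1)}\ \ \text{(star-shaped)}. \tag{10}$$

*The edges.* Let $N_0$ be a maximal $\ell$-separated subset of the sphere $\Sigma=\{\|x\|=R\}$. For $j\ge1$, extend $N_{j-1}$ to a maximal $\ell_j$-separated subset $N_j$ of

- the annulus $\{R\le\|x\|\le R'\}$ in the connected case;
- the sphere $\Sigma$ in the star-shaped case.

Comparison of volumes shows that, respectively,

$$|N_j|\le C2^{jn}(R/\ell)^{n-1},\qquad |N_j|\le C2^{j(n-1)}(R/\ell)^{n-1}. \tag{11}$$

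The edges of stage $0$ are the radial segments from the points of $N_0$ out to radius $R'$. In stage $j\ge1$ there is one edge for each point of $N_j\setminus N_{j-1}$, leading to it from a nearest point of $N_{j-1}$. This edge is a segment in the connected case and a shortest arc of $\Sigma$ in the star-shaped case. Its length lies between $\ell_j$ and $C\ell_j$.

Cut each edge of stage $j$ into $q_j$ pieces of equal length, numbered from its starting point. Every piece has length comparable to $r_j$.

*The cells.* In the $i$-th step of stage $j$, we add to the current set one compact *cell* for the $i$-th piece of each edge of that stage. We put $\rho_m=r_j$ for this step.

For $E\subset\Sigma$, let $E^\eta$ be the set of points of $\Sigma$ within distance $\eta$ of $E$. For an interval $I$, let $[E,I]=\{sz/R:z\in E,\ s\in I\}$. The cells and the numbers $v_m$ are as follows.

| case | piece | cell | $v_m$ |
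|---|---|---|---|
| connected, any stage $j$ | $P$ | $P+B(0,\eta)$ | $r_j\eta^{n-1}$ |
| star-shaped, stage $0$ | $[\{z\},I]$ | $[\{z\}^\eta,I]$ | $r_0\eta^{n-1}$ |
| star-shaped, stage $j\ge1$ | $P$ | $[P^\eta,[R,R']]$ | $r_j^2\eta^{n-2}$ |

Every point of $N_J$ is an endpoint of an edge. By the maximality of $N_J$, the set at the end of the round contains $B(0,R')$. In the star-shaped case it equals this ball. The next round can therefore start at level $U'$, and the sets $K_m$ exhaust $\mathbb R^n$. Finally, put $\rho_0=\rho_1$ and $v_0=v_1$.

**Lemma 8.** *For a suitable $\Lambda=\Lambda(n,\alpha)$, the construction gives a density in $\mathcal P(H)$ that satisfies the assumptions of Lemma 4. Its level sets are connected in the first case and star-shaped in the second.*

*Proof.* *1. The density and its level sets.* For a step in the round described above,

$$\Delta_m\subset\{R<\|x\|\le R'+\eta\}.$$

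Since $\eta\le1/R$, both $u(x)$ and $\sigma_m$ lie in $[U,U+Ch]$ for $x\in\Delta_m$. Hence $|\sigma_m-u(x)|\le CH(u(x))$. It follows that $Z<\infty$ and $p\in\mathcal P(H)$.

In the connected case, each new cell is connected and contains the starting point of its piece, which belongs to $K_{m-1}$. In the star-shaped case, $K_m$ is the union of $B(0,R)$ and radial segments starting on $\Sigma$. The level sets thus have the stated type.

*2. Condition (i).* The cells in the first two rows of the table meet $K_{m-1}$ and have diameter at most $Cr_j$. For a cell in the third row, let $z$ be the starting point of $P$. The segment $[\{z\},[R,R']]$ lies in $K_{m-1}$, and every point of the cell is within distance $Cr_j$ of it.

*3. Condition (ii).* This is clear for the single ball $K_0$. For the other steps, let $0<r\le r_j$.

Consider the $\eta$-neighborhood of a piece $P$ in $\mathbb R^n$ or in $\Sigma$, and let $d$ be the dimension of that space. Its intersection with a ball of radius $r$ about any of its points has $d$-dimensional measure at least

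$$cr\min(r,\eta)^{d-1}.$$

For $r\le4\eta$, this follows by considering one $\eta$-ball, centered on $P$, that contains the point. For $r>4\eta$, the intersection contains the $\eta$-neighborhood of a part of $P$ of length at least $cr$. Similarly, the intersection of $\{z\}^\eta$ with a ball of radius $r$ about one of its points has area at least $c\min(r,\eta)^{n-1}$.

The map $(z,s)\mapsto sz/R$ is bi-Lipschitz on $\Sigma\times[R,R']$ with absolute constants, and the radial intervals in the table have length at least $cr_j$. So for $x$ in a cell, the volume of the part of that cell inside $B(x,r)$ is at least

- $cr\min(r,\eta)^{n-1}$ in the first two rows;
- $cr^2\min(r,\eta)^{n-2}$ in the third row.

Since $\min(r,\eta)\ge\eta r/r_j$, both quantities are at least $cv_m(r/r_j)^n$.

*4. Condition (iii).* It is enough to have

$$\sigma_m-\sigma_{m-1}\ge1+2\alpha|\log(\rho_m/\rho_{m-1})|+|\log(v_m/v_{m-1})|. \tag{12}$$

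Within a stage, $\rho_m$ and $v_m$ are constant. From stage $j\ge1$ to stage $j+1$, they change by factors of at most $2$ and $4$. At these steps the right side of (12) is at most $C(n,\alpha)$, and the left side is $\Lambda$.

At the remaining steps the left side is $\Lambda h$. Throughout a round,

$$R\eta\le R\rho_m\le1,\qquad(R\eta)^n\le R^nv_m\le1,\qquad R\eta\ge\tfrac12h^{-1/\gamma}.$$

The preceding round, if there is one, has starting radius in $[R/2,R]$ and a value of $h$ that is no larger. The right side of (12) is therefore at most $C(n,\alpha)h$.

A sufficiently large $\Lambda$, depending only on $n$ and $\alpha$, gives (12) at all steps. □

**Lemma 9.** *Both densities satisfy $Q_M\le CH(\log M)^{-\kappa}$ for all large $M$, with their respective values of $\kappa$.*

*Proof.* We bound the numbers $W_m$ of Lemma 4. In the first two rows of the table, $\lambda(\Delta_m)\le C|N_j|v_m$, so

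$$W_m\le C|N_j|r_j^\alpha.$$

In the third row, $\lambda(\Delta_m)\le C|N_j|r_j\eta^{n-2}h/R$, so

$$W_m\le C|N_j|(h/R)r_j^{\alpha-1}.$$

By (10), (11) and $r_0=1/R$, all cases give

$$W_m\le C(R/\ell)^{n-1}R^{-\alpha}=CR^{2n-2-\alpha}h^{-\kappa}.$$

The bounds on $v_m$ in the preceding proof show that $U\le\tau_m\le CU$. Thus $W_m\le CG(\tau_m)H(\tau_m)^{-\kappa}$. After enlarging $C$, this also holds for $m=0$. Lemmas 4 and 3 complete the proof. □

## 8 Upper Bounds and the Staircase Density

Fix a large $u_1$. For $i\ge1$, define

$$h_i=H(u_i),\qquad u_{i+1}=u_i+4h_i,\qquad R_i=\sqrt{2u_i},\qquad L_i=h_i/R_i,$$

and put $w_i=e^{-u_i}L_i^n$ and $\tau_i=-\log w_i$. We divide space into the ball $A_0=B(0,R_1)$ and the shells $A_i=\{R_i<\|x\|\le R_{i+1}\}$.

By (2), a large $u_1$ makes the ratios $R_{i+1}/R_i$, $L_{i+1}/L_i$ and $\tau_i/u_i$ uniformly as close to $1$ as we wish. In particular, we may assume that $L_i\le R_i$ and

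$$3L_i\le R_{i+1}-R_i\le4L_i,\qquad3h_i\le\tau_{i+1}-\tau_i\le5h_i. \tag{13}$$

With $\Psi(t)=G(t)H(t)^{\alpha-n+1}$, we also have

$$(R_i/L_i)^{n-1}L_i^\alpha\asymp\Psi(\tau_i). \tag{14}$$

Lemma 1 says that $MD_M\le C\sum_{i\ge0}I_i(M)+Ce^{-cM}$, where

$$I_i(M)=M\int_{A_i}\int_0^{\|x\|+1}r^{\alpha-1}e^{-M\omega_x(r)/4}\,dr\,\mu(dx).$$

Since $p$ is bounded away from zero on bounded sets, $I_0(M)\le CM^{1-\alpha/n}$.

**Lemma 10.** *Let $p\in\mathcal P(H)$. There is an $\varepsilon>0$ such that for $i\ge1$,*

$$I_i(M)\le C\Psi(\tau_i)\min\{1,\ e^{Ch_i-\varepsilon|\tau_i-\log M|}\},\qquad\sum_M\frac{I_i(M)}M\le C\Psi(\tau_i).$$

*Proof.* We drop the index $i$. Let $x\in A$ and $r=sL\le\|x\|+1$. The ball of radius $\min(r,L)/4$ centered at $x-rx/(2\|x\|)$ lies in $B(x,r)$. Its points $y$ satisfy $\|y\|\le\|x\|-r/4$, and hence

$$u(y)\le u(x)-\|x\|r/8\le u(x)-sh/8.$$

So for a constant $C_1\ge1$,

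$$\omega_x(sL)\ge we^{-C_1h}\min(s,1)^ne^{sh/8},\qquad\mu(A)\le we^{C_1h}(R/L)^{n-1}. \tag{15}$$

If $s\le32C_1$, the shell can be partitioned into at most $C(R/L)^{n-1}s^{-n}$ sets of diameter at most $sL$. The integral of $1/\omega_x(sL)$ with respect to $\mu$ over each such set is at most $1$. If $s>32C_1$, then (15) gives

$$\mu(A)/\omega_x(sL)\le(R/L)^{n-1}e^{-s/16}.$$

Using $\alpha>n$ and (14), we conclude that

$$\int_A\int_0^{\|x\|+1}\frac{r^{\alpha-1}}{\omega_x(r)}\,dr\,\mu(dx)\le C\Psi(\tau).$$

Both $Me^{-M\omega/4}$ and $\sum_{M\ge1}e^{-M\omega/4}$ are at most $4/\omega$. This proves the bound on the sum and the bound $I(M)\le C\Psi(\tau)$.

Finally, choose $0<\varepsilon<1$ with $(1+\varepsilon)n<\alpha$. For $q=1\pm\varepsilon$, the inequality $e^{-y}\le Cy^{-q}$ and (15) give

$$I(M)\le C\Psi(\tau)e^{3C_1h}(Mw)^{1-q}\int_0^\infty s^{\alpha-1}\min(s,1)^{-nq}e^{-qs/8}\,ds.$$

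The integral is finite for both values of $q$. Taking the better of the two bounds finishes the proof. □

**Lemma 11.** *Every $p\in\mathcal P(H)$ satisfies the bounds of Theorem 3(a).*

*Proof.* First let $t=\log M$ be large. By (2),

$$h_i\le2H(\tau_i)\le2H(t)+2\frac{H(t)}t|\tau_i-t|.$$

Since $H(t)/t\to0$, Lemma 10 provides a constant $C_2$ such that

$$I_i(M)\le C\Psi(\tau_i)e^{-\varepsilon|\tau_i-t|/4}\qquad\text{whenever }|\tau_i-t|\ge C_2H(t). \tag{16}$$

By Lemma 3, these terms sum to at most $C\Psi(t)$. By (13), only a bounded number of indices $i\ge1$ remain, and each contributes at most $C\Psi(t)$. Hence $MD_M\le C\Psi(\log M)$.

Now let $M$ range over $(e^t,e^{2t}]$. There are at most $Ct/H(t)$ indices with $\tau_i\in[t/2,3t]$. By the second bound in Lemma 10, each contributes at most $C\Psi(t)$ to $\sum_MD_M$.

All other shells satisfy $|\tau_i-\log M|\ge t/2$. Applying (16) and Lemma 3 at $\log M$, we see that their total contribution is $O(e^{-ct})$. The same is true of $A_0$. Thus $\sum_MD_M\le Ct\Psi(t)/H(t)$, which is the bound on $\overline Q(t)$. □

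The *staircase density* is the density (3) with $\Delta_i=A_i$, $\sigma_0=u_1-1$, and $\sigma_i=u_i$ for $i\ge1$. It belongs to $\mathcal P(H)$, and its level sets are centered balls.

**Lemma 12.** *The staircase density has the three properties in Theorem 3(b).*

*Proof.* *1. Large values.* Consider the points $x\in A_i$ with $\|x\|>R_i+L_i$. By (13), they form a set of $\mu$-measure at least $cw_i(R_i/L_i)^{n-1}$. Each of them satisfies $\omega_x(L_i)\le C_3w_i$ for a constant $C_3$.

Put $M_i=\lfloor1/(C_3w_i)\rfloor$, so that $\log M_i=\tau_i+O(1)$. For large $i$, Lemma 2 and (14) give

$$D_M\ge cw_i\Psi(\tau_i)\qquad(M_i/2<M\le M_i).$$

Taking $M=M_i$ proves the first property.

By (13), these ranges of $M$ are disjoint for large $i$, and at least $ct/H(t)$ of them lie in $(e^t,e^{2t}]$. Each contributes at least $c\Psi(t)$ to $\sum_MD_M$. This proves the second property.

*2. Small values.* Apply Lemma 4 with $\rho_i=L_i$ and $v_i=L_i^n$ for $i\ge1$, and with $\rho_0=\rho_1$ and $v_0=v_1$. Condition (i) follows from (13). Condition (ii) holds because $K_i$ is a ball of radius at least $\rho_i$. Condition (iii) follows from (13), since $L_{i+1}/L_i$ is close to $1$ and $\tau_1-\tau_0=1$. By (14), $W_i\le C\Psi(\tau_i)$.

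Take $M=\lfloor e^{(\tau_i+\tau_{i+1})/2}\rfloor$ with $i$ large. Every $\tau_j$ is then at distance at least $h_i\ge cH(\log M)$ from $\log M$. Use half of the exponential decay in Lemma 4 for this distance, and the other half for Lemma 3. This gives

$$MD_M\le C\Psi(\log M)e^{-cH(\log M)}.$$

After decreasing $c$, the power of $H$ in $\Psi$ is absorbed by the exponential. The third property follows. □

## 9 Proofs of Theorems 2–4

*Proof of Theorem 2.* The averaged lower bounds are Lemmas 5, 6 and 7. If $Q_MH(\log M)^\kappa$ tended to zero, then by (2) so would $\overline Q(t)H(t)^\kappa$. This gives the last assertion of (a).

For arbitrary, connected and star-shaped level sets, (b) follows from Lemmas 8 and 9, since the constructions do not involve $k$. For convex level sets, take the Gaussian density and apply Lemma 11 with the constant tolerance $1$. □

*Proof of Theorem 3.* Part (a) is Lemma 11, and part (b) is Lemma 12. □

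*Proof of Theorem 4.* Every density in a class $\mathcal P(H)$ has Gaussian tails. Conversely, suppose that $p$ has Gaussian tails. The function

$$t\mapsto1+\sup_{u(x)\le t}|\log p(x)+u(x)|$$

is finite, nondecreasing and $o(t)$. Its least concave majorant $H$ is therefore a tolerance, and $p\in\mathcal P(H)$. Since $H(t)\le t$ for large $t$, Theorems 2(a) and 3(a) give

$$n-1-\kappa-\alpha/2\le\theta(p)\le\alpha/2.$$

To obtain every value, take $H(t)=(1+t)^a$ for $0\le a<1$, and $H(t)=(e+t)/\log(e+t)$ for $a=1$. These are tolerances with $\log H(t)/\log t\to a$. By the two parts of Theorem 2, the density of Theorem 2(b) has

$$\theta(p)=n-1-\alpha/2-a\kappa.$$

By the two parts of Theorem 3, the staircase density has

$$\theta(p)=n-1-\alpha/2+a(\alpha-n+1),$$

and its level sets are of all four types. As $a$ runs through $[0,1]$, these values fill the stated interval. □
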